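\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ju}{\langle u\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\title{On the divergence of the ALIF algorithm\\ and a smoothness barrier for its filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Local Iterative Filtering (ALIF) decomposes a nonstationary signal by repeatedly subtracting a moving average whose length depends on the position. It was designed to work with smooth filters, and experiments suggested that it converges when the length varies slowly.

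We prove that slow variation is not enough. With the Gaussian filter and a periodic $C^2$ length function, the inner loop converges for all $L^2$ signals if and only if the length is constant. It also diverges for every compactly supported Gevrey filter that is analytic at its centre, and for the self-convolution of such a filter, whenever the length is periodic, $C^1$, and stays above its minimum on an interval longer than twice that minimum. In the opposite direction, we construct a compactly supported filter with Fourier decay $e^{-2\sqrt{|\xi|}}$ for which ALIF converges for all periodic length functions of small slope. For this filter, the error made by freezing the length is at most a constant times the slope, uniformly in the number of iterations. The square root is optimal: if the Fourier transform of a compactly supported filter is $O(e^{-a\sqrt{|\xi|}})$ for every $a$, then no positive bound on the slope makes the iterates uniformly bounded.
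\end{abstract}

\section{Introduction}

The Empirical Mode Decomposition \cite{EMD} extracts an oscillatory component from a signal by subtracting a local average again and again. Iterative Filtering (IF) \cite{LWZ} computes this average by convolution with a fixed filter, so its convergence can be read from the Fourier transform of the filter. It converges for every $L^2$ signal when the transform is nonnegative, and in particular for every double convolution $\omega*\omega$ \cite{CLZ}. A fixed filter, however, cannot follow a chirp. For this reason Cicone, Liu and Zhou \cite{CLZ} introduced Adaptive Local Iterative Filtering (ALIF), in which the filter is stretched to a length $\ell(x)$ depending on the position. They recommended infinitely differentiable filters with compact support. They observed convergence for slowly varying lengths, and left open the problem of finding conditions that guarantee it.

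Cicone, Garoni and Serra-Capizzano \cite{CGS} computed the spectral symbol of the ALIF matrices and derived from it a necessary condition for convergence. Barbarino and Cicone \cite{BC1} extended the symbol formula and showed, with a $3\times3$ matrix and a step length function, that the condition is not sufficient. They concluded by asking whether ALIF can be proved to converge at all. Cicone and Wu \cite{CW} studied the Gaussian filter. On sums of slowly modulated oscillations, they showed that $m$ iterations act approximately as if the length were frozen, with an error bound proportional to $2^m$. Later, Barbarino and Cicone \cite{BC2} obtained convergent methods by changing the iteration, and reported numerical instabilities of the original one. These works do not decide whether ALIF itself converges for a smooth filter and a smooth, slowly varying length.

We show that for two basic families of smooth filters it does not. For the Gaussian, every nonconstant periodic $C^2$ length function gives unbounded iterates for a generic $L^2$ signal (Theorem \ref{thm:gauss}). For the standard bump function, its self-convolution and a large class of other Gevrey filters, the same holds for $C^1$ length functions under a mild condition on the set where the length is minimal (Theorem \ref{thm:bump}). Every nonconstant periodic profile meets this condition once it is multiplied by a small enough constant. Hence divergence persists however small the slope becomes.

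Smoothness alone does not force divergence. We give a class of $C^\infty$ filters for which ALIF converges for all periodic length functions of small slope $\ve$. For them, the frozen approximation holds in $L^2$ with an error $O(\ve)$ independent of $m$ (Theorem \ref{thm:conv}). Their Fourier transforms decay exponentially in $\sqrt{|\xi|}$, and no compactly supported filter with superexponential decay in $\sqrt{|\xi|}$ has the same uniform stability (Theorem \ref{thm:barrier}).

Section \ref{sec:tools} collects the tools from operator theory and harmonic analysis. Section \ref{sec:alif} describes the method and states two questions, which are answered in Sections \ref{sec:q1} and \ref{sec:q2}. The technical lemmata on filters and kernels are proved in Appendix \ref{sec:app}.

\section{Spectral analysis tools}\label{sec:tools}

We write $\|\cdot\|$ for $L^2$ norms and the induced operator norms. We set $\hat f(\xi)=\int f(t)e^{-it\xi}\dd t$ and $\ju=(1+u^2)^{1/2}$. Functions on $\T=\R/\Z$ are expanded in the exponentials $e^{i\xi x}$ with frequencies $\xi\in2\pi\Z$. On both $L^2(\T)$ and $L^2(\R)$, $P_\Xi$ is the orthogonal projection onto the frequencies $|\xi|\le\Xi$. The positive constants $c,C$ may change from line to line.

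\subsection{Power bounded operators}

An operator $T$ is power bounded if $\sup_m\|T^m\|<\infty$. If it is not, the Banach--Steinhaus theorem gives $\sup_m\|T^mg\|=\infty$ for all $g$ in a dense $G_\delta$ set. We shall disprove power boundedness with the following variant of the Kallman--Rota inequality \cite{KR}. It rules out approximate Jordan chains $w\mapsto u\mapsto0$.

\begin{lemma}\label{lem:KR}
Let $K$ be a bounded operator on a Hilbert space, and suppose that $A:=1+\sup_{m\ge0}\|(I-K)^m\|$ is finite. Then, for all $u,w$,
\[
\|Kw\|\le A\|Kw-u\|+2A\sqrt{\|w\|\,\|Ku\|}.
\]
\end{lemma}
\begin{proof}
For $\lambda>0$ let $R=\lambda(\lambda+K)^{-1}=\lambda\sum_{m\ge0}(1+\lambda)^{-m-1}(I-K)^m$. Both $R$ and $I-R$ have norm at most $A$, and $RK=\lambda(I-R)$. Therefore
\[
Kw=\lambda(I-R)w+(I-R)(Kw-u)+\lambda^{-1}RKu.
\]
Take norms and optimize over $\lambda$.
\end{proof}

\subsection{Maximal inequalities}

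We need two classical facts.
\begin{itemize}
\item[\textbf{M\,1.}] Let $\ell$ be positive and continuous on $\T$, and let $\mathcal G\ge0$ be nonincreasing and integrable on $(0,\infty)$. Suppose that $R(x+1,y+1)=R(x,y)$ and
\[
|R(x,y)|\le\max_{a\in\{\ell(x),\ell(y)\}}a^{-1}\mathcal G(|x-y|/a).
\]
Then $g\mapsto\int_\R R(\cdot,y)g(y)\dd y$ has norm at most $C\int\mathcal G$ on $L^2(\T)$, with $C$ absolute.
\item[\textbf{M\,2.}] For every $g\in L^2(\T)$ we have $\|\sup_\Xi|P_\Xi g|\|\le C\|g\|$.
\end{itemize}
In \textbf{M\,1}, the kernel with $a=\ell(x)$ is dominated by the Hardy--Littlewood maximal operator \cite[Chapter III]{Stein}, and the other kernel is its transpose. \textbf{M\,2} is the Carleson--Hunt theorem \cite{Hunt}.

\section{The ALIF method}\label{sec:alif}

\subsection{Terminology}

A \emph{filter} is an even, nonnegative, bounded measurable function with integral $1$ and support in $[-1,1]$. The only exception that we allow is the \emph{Gaussian filter} $\pi^{-1/2}e^{-t^2}$, which is treated separately.

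A \emph{signal} is an element of $L^2(0,1)$, extended to $\R$ periodically or by zero. We speak accordingly of periodic or zero boundary conditions. A \emph{length function} is a positive Lipschitz function $\ell$ on $\T$ or on $[0,1]$, respectively. Its \emph{slope} is its Lipschitz constant, and $\ell_0=\min\ell$.

\begin{definition}
A filter $k$ is a \emph{Gevrey filter} if $|\hat k(\xi)|\le Ce^{-|\xi|^\alpha}$ on $\R$ for some $\alpha>0$. In this case we put $M_p=\frac1{2\pi}\int|\xi|^p|\hat k(\xi)|\dd\xi$, so that $|k^{(p)}|\le M_p$. We call $k$ \emph{centred} if, for every $\delta>0$,
\[
\limsup_{p\to\infty}\Bigl(M_p^{-1}\sup_{|t|\ge\delta}|k^{(p)}(t)|\Bigr)^{1/p}<1.
\]
\end{definition}

The high derivatives of a centred filter concentrate at the origin. The usual constructions do not have this property. By Lemma \ref{lem:centred}, if $\omega$ is a Gevrey filter which is analytic near $0$, then neither $\omega$ nor $\omega*\omega$ is centred. This covers the standard bump $\omega(t)=c\exp(-1/(1-4t^2))$, $|t|<1/2$. It also covers those Fokker--Planck filters of \cite{CLZ} which are Gevrey and have coefficients analytic near $0$.

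\begin{definition}
A length function \emph{has a gap} if there is $x_0$ such that $\ell(x_0)=\ell_0$ and $\ell>\ell_0$ on $(x_0,x_0+2\ell_0]$. Under zero boundary conditions we also require $[x_0-\ell_0,x_0+2\ell_0]\subset(0,1)$.
\end{definition}

If $L$ is any nonconstant periodic length function, then $\ve L$ has a gap for all small $\ve>0$. The same is true under zero boundary conditions if $L$ attains its minimum only in $(0,1)$.

\subsection{The ALIF method and its discrete version}

Given a filter $k$ and a length function $\ell$, the moving average of a signal $g$ is
\begin{equation}\label{eq:K}
Kg(x)=\int_\R k\Bigl(\frac{x-y}{\ell(x)}\Bigr)\frac{g(y)}{\ell(x)}\dd y=\int_\R k(t)\,g(x+t\ell(x))\dd t.
\end{equation}
The operator $K$ is compact on $L^2(0,1)$. The inner loop of ALIF is $g_{m+1}=(I-K)g_m$, with $\ell$ held fixed as in \cite{BC1,CW}. The outer loop stops this iteration, subtracts the result from the signal, and starts again with a new $\ell$.

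We say that ALIF \emph{converges} if $(I-K)^mg$ converges in $L^2$ for every signal $g$. We say that it \emph{diverges} if $I-K$ is not power bounded, so that the iterates are unbounded for a dense $G_\delta$ set of signals. Since $K$ is real, it makes no difference whether signals are real or complex.

With zero boundary conditions and $x_i=i/(n-1)$, the Discrete ALIF method replaces $K$ by
\begin{equation}\label{eq:Kn}
K_n=\left[\frac{k((x_i-x_j)/\ell(x_i))}{(n-1)\ell(x_i)}\right]_{i,j=0}^{n-1}.
\end{equation}

\subsection{Questions}

For smooth filters, we divide the problem left open in \cite{CLZ,BC1} into two parts.

\begin{question}
Does ALIF converge with the Gaussian filter, or with the double convolution of a bump function, when the length varies slowly enough?
\end{question}

\begin{question}
Is there a smooth filter for which a small slope guarantees convergence with uniform bounds? If so, how smooth can it be?
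\end{question}

\section{Question 1}\label{sec:q1}

The answer is negative in both cases. We construct an input $w$ whose average $Kw$ oscillates faster than $w$. A second averaging then damps it much more than the first one did, and this contradicts Lemma \ref{lem:KR}. The use of localized waves to rule out resolvent bounds is familiar from the theory of pseudospectra, see \cite{Davies}.

\subsection{The Gaussian filter}

\begin{theorem}\label{thm:gauss}
Take the Gaussian filter, periodic boundary conditions and a length function $\ell\in C^2(\T)$. Then ALIF converges if $\ell$ is constant and diverges otherwise.
\end{theorem}
\begin{proof}
We have $Ke^{i\xi x}=e^{-\ell(x)^2\xi^2/4}e^{i\xi x}$. If $\ell$ is constant, $K$ is diagonal with eigenvalues in $(0,1]$, and ALIF converges. Suppose that $\ell$ is not constant and that $I-K$ is power bounded. Put $h=(\ell^2-\ell_0^2)/4$ and, with $Z$ a standard normal variable,
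\[
K_hf(x)=\mathbb E f\bigl(x+\sqrt{2h(x)}\,Z\bigr),\qquad\text{so that}\qquad K_he^{i\xi x}=e^{-h(x)\xi^2}e^{i\xi x}.
\]

\emph{Step 1: a consequence of Lemma \ref{lem:KR}.} Fix $\theta>1$ and let $f$ have frequencies in $[0,N]$. Multiplying its Fourier coefficients by $e^{\ell_0^2\xi^2/4}$ gives $w$ with $Kw=K_hf$ and $\|w\|\le e^{\ell_0^2N^2/4}\|f\|_\infty$. Let $u=(I-P_{\theta N})K_hf$. The Cauchy--Schwarz inequality gives $\|Ku\|\le Ce^{-\ell_0^2\theta^2N^2/4}\|f\|_\infty$. Hence
\begin{equation}\label{eq:g1}
\|K_hf\|\le A\|P_{\theta N}K_hf\|+Ce^{-cN^2}\|f\|_\infty.
\end{equation}

\emph{Step 2: frequencies above $N$.} Choose an open arc $J\subset\T$ on whose closure $h>0$. By Runge's theorem there is a polynomial $\rho$ with $\rho(0)=1$ and $|\rho(e^{-2\pi ix})|\le1/8$ for $x\notin J$. Evaluating $\rho$ at $e^{-2\pi ix}$, define
\[
r_n(x)=\sum_{j=n}^{2n}\binom{2n}{j}(1-\rho)^j\rho^{2n-j}.
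\]
For some $C_0$, the frequencies of $r_n$ lie in $[-C_0n,-2\pi n]$ and $|r_n|\le e^{C_0n}$. Outside $J$, the binomial formula gives $|1-r_n|\le4^n(9/64)^n=(9/16)^n$.

Let $h(x_0)=0$. For a small $\delta>0$ and $\varphi\in C_c^\infty(1/2,1+\delta)$, put
\[
f_N(x)=\frac{2\pi}N\sum_{\xi\in2\pi\Z}\varphi(\xi/N)e^{i\xi(x-x_0)},\qquad n=\Bigl\lceil\frac{\delta N}{2\pi}\Bigr\rceil,\qquad e_N=(1-r_n)f_N.
\]
For large $N$, the frequencies of $r_nf_N$ lie in $[N/4,N]$, those of $e_N$ lie in $[N/4,2N]$, and $\|e_N\|_\infty\le Ce^{C_0\delta N}$. Where $h(x)\ge1/N$, the Fourier expansion gives $|K_he_N(x)|\le CNe^{C_0\delta N-N/16}$. Where $h(x)<1/N$, we have $\dist(x,J)\ge d$ for some $d>0$ depending only on $h$ and $J$. There the Gaussian tail bound gives
\[
|K_he_N(x)|\le C(9/16)^n+Ce^{C_0\delta N-d^2N/4}.
\]
We can thus fix $\delta$, independently of $\varphi$, so that $\|K_he_N\|_\infty\le Ce^{-cN}$. Applying \eqref{eq:g1} to $r_nf_N$ with $\theta=1+\delta/2$, we obtain
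\begin{equation}\label{eq:g2}
\|K_hf_N\|\le A\|P_{\theta N}K_hf_N\|+Ce^{-cN}.
\end{equation}

\emph{Step 3: rescaling at the minimum.} Let $\Phi(z,a)=\int\varphi(s)e^{-as^2+isz}\dd s$. Since $\varphi$ vanishes near $0$, we have $|\Phi(z,a)|\le C\langle z\rangle^{-2}$ uniformly in $a\ge0$. By Poisson summation,
\[
K_hf_N(x_0+z/N)=\sum_{j\in\Z}\Phi\bigl(z+jN,\,N^2h(x_0+z/N)\bigr).
\]
Restrict this function to $|z|<N/2$. By dominated convergence it tends, in $L^1(\R)$ and $L^2(\R)$, to $U_\varphi(z)=\Phi(z,\gamma z^2)$, where $\gamma=h''(x_0)/2\ge0$. Its Fourier transform therefore converges uniformly, and the Riemann sums $N\|P_{\theta N}K_hf_N\|^2$ tend to $\|P_\theta U_\varphi\|^2$. So \eqref{eq:g2} yields
\begin{equation}\label{eq:g3}
\|U\|\le A\|P_\theta U\|
\end{equation}
for all $U$ in the closed subspace of $L^2(\R)$ spanned by the $U_\varphi$.

If $\gamma=0$, then $\hat U_\varphi=2\pi\varphi$, and any $\varphi\ne0$ supported in $(\theta,1+\delta)$ contradicts \eqref{eq:g3}. If $\gamma>0$, the subspace contains $E_s(z)=e^{-\gamma s^2z^2+isz}$ for $1/2<s<1$. The map $s\mapsto E_s\in L^2(\R)$ is holomorphic for $|\arg s|<\pi/4$, so the subspace contains $E_s$ for all $s>0$. But $\|P_\theta E_s\|/\|E_s\|=\|P_{\theta/s}E_1\|/\|E_1\|\to0$ as $s\to\infty$, which again contradicts \eqref{eq:g3}.
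\end{proof}

\subsection{Compactly supported filters}

Here the increase in frequency has a different source. The part of the filter near a point $t$ turns $e^{i\xi x}$ into $e^{i\xi(x+t\ell(x))}$, whose frequency is $\xi(1+t\ell'(x))$. Near a minimum of $\ell$ this gain outweighs the extra damping caused by $\ell(x)>\ell_0$. To use this without any asymptotic formula for $\hat k$, we select the input among Cauchy wavelets by a maximization.

\begin{theorem}\label{thm:bump}
Let $k$ be a Gevrey filter which is not centred, and let $\ell$ be a $C^1$ length function with a gap. Then ALIF diverges, under periodic as well as zero boundary conditions. In particular this holds if $k=\omega$ or $k=\omega*\omega$, where $\omega$ is a Gevrey filter which is analytic near $0$.
\end{theorem}
\begin{proof}
The last sentence follows from Lemma \ref{lem:centred}. Extend $\ell$ to $\R$, periodically or by constants, and let $\mathcal K$ be the operator \eqref{eq:K} acting on functions on $\R$. By Lemma \ref{lem:moments}, $M_p^{1/p}/p\to\infty$ and $M_{p+j}=e^{o(p)}M_p$ for each fixed $j$. As $k$ is even and not centred, there are infinitely many $p$ and points $t_p\to t_*\in(0,1]$ such that
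\begin{equation}\label{eq:tp}
|k^{(p-1)}(t_p)|\ge e^{-o(p)}M_p.
\end{equation}
All limits are taken along these $p$, and constants do not depend on $p$. Choose integers $q\le p^2$ with $q/p\to\infty$ and $\kappa:=(p+q)M_p^{-1/p}\to0$.

\emph{Step 1: the wavelets.} For $z=y+is$ with $s>0$, let
\begin{equation}\label{eq:W}
W_z(x)=\frac1{2\pi q!M_p}\int_0^\infty\xi^{p+q}e^{i\xi(z-x)}\dd\xi,\qquad\text{so that}\qquad|W_z(x)|\le\kappa^p|z-x|^{-p-q-1}.
\end{equation}
Write $\zeta=(z-x)/\ell(x)$. By homogeneity, $V_z:=\mathcal KW_z$ equals $\ell(x)^{-p-q-1}F(\zeta)$, where
\[
F(\zeta)=\int k(t)W_\zeta(t)\dd t=\frac1{2\pi q!M_p}\int_0^\infty\xi^{p+q}\hat k(\xi)e^{i\xi\zeta}\dd\xi.
\]
The map $z\mapsto V_z$ is holomorphic with values in $L^2(\R)\cap L^\infty(\R)$, and the chain rule gives
\begin{equation}\label{eq:ode}
\partial_xV_z=-(p+q+1)\frac{\ell'}\ell V_z-(1+\zeta\ell')\,\partial_zV_z.
\end{equation}
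Put $G(\zeta)=(\im\zeta)^q|F(\zeta)|$ and $d(\zeta)=\dist(\zeta,[-1,1])\ge\im\zeta$. From $r^qe^{-r}\le q!\,r^j$ and from \eqref{eq:W} we get
\begin{equation}\label{eq:G}
G(\zeta)\le(\im\zeta)^j\frac{M_{p+j}}{M_p}\quad(0\le j\le q),\qquad G(\zeta)\le\kappa^pd(\zeta)^{-p-1}.
\end{equation}
Integrating $s^qF(t+is)$ in $s$ and using Fourier inversion, we find $|k^{(p-1)}(t)|\le2M_p\int_0^\infty G(t+is)\dd s$. By \eqref{eq:G}, the range $s>\sqrt\kappa$ contributes at most $\kappa^{p/2}$ to the integral. So \eqref{eq:tp} provides points $\zeta_p\to t_*$ with
\begin{equation}\label{eq:Glow}
G(\zeta_p)\ge e^{-o(p)}.
\end{equation}

\emph{Step 2: the weight.} Let $x_0$ be given by the gap. Take $0<\eta<t_*\ell_0/2$ such that $\ell>\ell_0$ on $(x_0,x_0+2\ell_0+5\eta]$. Choose a smooth $\psi\ge0$, supported in $[x_0+\eta,x_0+\ell_0+4\eta]$ and convex on $(-\infty,x_0+\ell_0+3\eta]$, with
\[
\beta:=\psi(x_0+t_*\ell_0)>0.
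\]
After multiplying $\psi$ by a small constant, the number $\ell_1=\ell_0e^{\|\psi\|_\infty}$ satisfies
\begin{equation}\label{eq:psi}
\ell_1\le\ell_0+\eta,\qquad\ell_1\|\psi'\|_\infty<1,\qquad\ell>\ell_1\ \text{ on }[x_0+\eta,x_0+2\ell_0+5\eta].
\end{equation}
With $H(x,t)=\psi(x+t\ell(x))-\log(\ell(x)/\ell_0)$, define
\begin{equation}\label{eq:Psi}
\Psi(z,x)=e^{p\psi(y)}s^q\ell_0^{p+1}|V_z(x)|=\frac{\ell_0}{\ell(x)}\,e^{pH(x,\re\zeta)}G(\zeta).
\end{equation}
If $\Psi(z,x)\ge1$, then $G(\zeta)\ge e^{-Cp}$. Using \eqref{eq:G}, with $j$ fixed but arbitrarily large, we deduce that
\begin{equation}\label{eq:large}
\Psi(z,x)\ge1\quad\Longrightarrow\quad d(\zeta)=o(1)\quad\text{and}\quad e^{-o(p)}\le s=o(1).
\end{equation}

\emph{Step 3: the extremal wavelet.} Let $\Lambda=\sup\Psi$ and $J=\sup_z\|\Psi(z,\cdot)\|$. Taking $x=x_0$ and $\zeta=\zeta_p$, we see from \eqref{eq:Glow} that $\Lambda\ge e^{p\beta-o(p)}$. By \eqref{eq:G}, $\Psi\le1$ when $y\notin\supp\psi$. For fixed $p$, it also tends to $0$ uniformly as $s\to0$ or $|z-x|\to\infty$. Hence $\Lambda$ is attained at some $(z,x)$.

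On the disc with centre $z$ and radius $s/q$, the weight $e^{p\psi(y)}s^q$ changes by a bounded factor. Cauchy's estimate gives $\|\partial_zV_z\|_\infty\le C(q/s)|V_z(x)|$. By \eqref{eq:ode}, the same bound holds for $\partial_xV_z$ on $[x-1,x+1]$. Thus $|V_z|\ge|V_z(x)|/2$ on an interval of length $cs/q$, and \eqref{eq:large} gives
\begin{equation}\label{eq:J}
J\ge e^{-o(p)}\Lambda\ge e^{p\beta-o(p)}.
\end{equation}
Again by \eqref{eq:G}, $\|\Psi(z,\cdot)\|\le C$ when $y\notin\supp\psi$, and for fixed $p$ this norm tends to $0$ uniformly as $s\to0$ or $s\to\infty$. So $J$ is attained at some $z_p=y_p+is_p$ with $y_p\in\supp\psi$. Passing to a subsequence, we may assume $y_p\to\bar y$. The points $x$ outside a fixed bounded interval contribute $O(1)$ to $J$. In particular $\Psi(z_p,x)\ge1$ for some $x$, and so $s_p\to0$. We put
\[
V=V_{z_p},\qquad N=q/s_p,\qquad b_*=e^{\psi(\bar y)}.
\]

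\emph{Step 4: the position of $V$.} Let $t(x)=(\bar y-x)/\ell(x)$. Let $X$ be the compact set of all $x$ such that $|t(x)|\le1$ and $x$ is a global maximum point of $H(\cdot,t(x))$. We claim that
\begin{equation}\label{eq:conc}
\|V\|_{L^2(\R\setminus O)}=o(\|V\|)\qquad\text{for every open }O\supset X.
\end{equation}
Otherwise, along a subsequence, there are $x_p\to x\notin O$ with $\Psi(z_p,x_p)\ge cJ\ge e^{-o(p)}\Lambda$. By \eqref{eq:large}, the corresponding values of $\zeta$ tend to $t(x)\in[-1,1]$. Keep these values of $\zeta$ in the last expression in \eqref{eq:Psi} and replace $x_p$ by any $x'$. The result is at most $\Lambda$, so $H(x',t(x))\le H(x,t(x))$. This means $x\in X$, a contradiction.

Now let $x\in X$. From $H(x,t(x))\ge H(x_0,t(x))\ge0$ we get $|\bar y-x|\le\ell(x)\le\ell_1$. Since $\bar y\in\supp\psi$, \eqref{eq:psi} forces
\begin{equation}\label{eq:where}
x_0-\ell_0\le x<x_0+\eta\le\bar y<x_0+\ell_0+2\eta.
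\end{equation}
So $\psi(x)=0$ and $\psi$ is convex on $[x,\bar y]$. It follows that $a:=(\bar y-x)\psi'(\bar y)$ satisfies $\psi(\bar y)\le a<1$. Put $b(x)=1+t(x)\ell'(x)$. The condition $\partial_xH=0$ reads $\psi'(\bar y)b(x)=\ell'(x)/\ell(x)$. Multiplying by $\bar y-x$ gives $ab(x)=b(x)-1$, whence
\begin{equation}\label{eq:boost}
b(x)=\frac1{1-a}\ge e^a\ge b_*\qquad\text{for all }x\in X.
\end{equation}
Let $Q=(\bar y-3/4,\bar y+1/4)$ in the periodic case and $Q=(0,1)$ otherwise. By \eqref{eq:where} and $2\ell_0<1$, the interval $Q$ contains $X$ and $\bar y$. We identify the space of signals with $L^2(Q)$.

\emph{Step 5: the frequency of $V$.} Write $\im z=s_p(1+r)$. The maximality of $z_p$ gives
\[
\|e^{-iN(z-z_p)}V_z\|\le\|V\|\exp\bigl(Cp|z-z_p|+q(r-\log(1+r))\bigr).
\]
The right side is at most $C\|V\|$ for $|z-z_p|\le\min\{s_p/(2\sqrt q),1/p\}$. By Cauchy's estimate, at $z=z_p$,
\[
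\|\partial_zV_z-iNV\|\le C(\sqrt q/s_p+p)\|V\|=o(N\|V\|).
\]
Let $0<b'<b''<b_*$. By \eqref{eq:boost} there is $\chi\in C_c^\infty(Q)$, equal to $1$ near $X$, with $b\ge b''$ on $\supp\chi$. Extend $b$ from $\supp\chi$ to a bounded, uniformly continuous function $\tilde b\ge b''$ on $\R$, and put $L=-iN^{-1}\partial_x+\tilde b$. Since $p+q=o(N)$ and $\zeta\to t(x)$ uniformly on $\supp\chi$, \eqref{eq:ode} gives $\|L(\chi V)\|=o(\|V\|)$.

Let $\Pi$ be the Fourier multiplier $\varrho(\xi/N)$, where $\varrho\in C_c^\infty(-b'',b'')$ equals $1$ on $[-b',b']$. Then $\langle L\Pi f,\Pi f\rangle\ge c\|\Pi f\|^2$ for all $f$. Moreover $L\Pi-\Pi L=\tilde b\Pi-\Pi\tilde b$ tends to $0$ in norm, by uniform continuity and Young's inequality. Hence $\|\Pi(\chi V)\|=o(\|V\|)$. Together with \eqref{eq:conc}, this proves
\begin{equation}\label{eq:freq}
\|P_{b'N}V\|=o(\|V\|)\qquad\text{for every }b'<b_*.
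\end{equation}

\emph{Step 6: the Jordan chain.} Fix one cutoff $\chi$ as above. Put $b_1=b_*e^{-\beta/2}$, $\delta=(b_*-b_1)/3$, and
\[
\Phi(x)=\frac{\sin((b_1+\delta)Nx)}{\pi x}\Bigl(\frac{\sin x}x\Bigr)^{\lfloor\delta N\rfloor},\qquad U=\chi V-\Phi*(\chi V).
\]
The transform $\hat\Phi$ takes values in $[0,1]$. It equals $1$ for $|\xi|\le b_1N$ and $0$ for $|\xi|\ge(b_1+2\delta)N$. So $\hat U$ vanishes for $|\xi|\le b_1N$, and $\|U-V\|=o(\|V\|)$ by \eqref{eq:conc} and \eqref{eq:freq}. Outside $Q$ we have $|U|\le Ce^{-cN}\|V\|$. Since $|\xi|^{p+2}|\hat k(\xi)|\le\int|k^{(p+2)}|\le2M_{p+2}$, the Cauchy--Schwarz inequality gives
\[
\|\mathcal KU\|_\infty\le e^{o(p)}M_p(b_1\ell_0)^{-p}N^{-p-1}\|V\|.
\]
Let $u=U|_Q$ and $w=W_{z_p}|_Q$. By \eqref{eq:J} and \eqref{eq:W},
\[
\|V\|\ge e^{p\beta-o(p)}(b_*\ell_0)^{-p}s_p^{-q},\qquad\|w\|\le e^{o(p)}M_p^{-1}N^{p+1}s_p^{-q},\qquad\sup_{\R\setminus Q}|W_{z_p}|\le C^q=o(\|V\|).
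\]
If $f$ vanishes outside $Q$, then $Kf$ is the restriction to $Q$ of $\mathcal Kf$ under zero boundary conditions. Under periodic ones it is the restriction of $\sum_j\mathcal Kf(\cdot+j)$, a sum with a bounded number of nonzero terms. In both cases, \eqref{eq:conc} and the bounds outside $Q$ give
\[
\|Kw-V\|_{L^2(Q)}=o(\|V\|),\qquad\|Ku\|\le C\|\mathcal KU\|_\infty+Ce^{-cN}\|V\|.
\]
Thus $\|Kw\|=(1+o(1))\|V\|$ and $\|Kw-u\|=o(\|V\|)$, while
\[
\frac{\|w\|\,\|Ku\|}{\|V\|^2}\le e^{-p\beta+o(p)}\Bigl(\frac{b_*}{b_1}\Bigr)^p+\frac{C^pN^{p+1}e^{-cN}}{M_p}\le e^{-p\beta/2+o(p)}+\frac{C^p(p+1)!}{M_p}\longrightarrow0.
\]
By Lemma \ref{lem:KR}, $I-K$ is not power bounded.
\end{proof}

For the Discrete ALIF method, the theorem implies instability under refinement of the grid.

\begin{corollary}\label{cor:disc}
Fix $k$ and $\ell$ as in Theorem \ref{thm:bump}, with zero boundary conditions. Then the matrices \eqref{eq:Kn} satisfy $\sup_m\|(I_n-K_n)^m\|\to\infty$ as $n\to\infty$.
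\end{corollary}
\begin{proof}
Let $\tilde K_n$ be the integral operator whose kernel equals $n(K_n)_{ij}$ on $[\frac in,\frac{i+1}n)\times[\frac jn,\frac{j+1}n)$. It acts as $K_n$ on the corresponding step functions and as $0$ on their orthogonal complement. Its kernel converges uniformly to that of $K$. So, for each $m$,
\[
\max\{1,\|(I_n-K_n)^m\|\}=\|(I-\tilde K_n)^m\|\to\|(I-K)^m\|,
\]
and the limit is unbounded in $m$.
\end{proof}

\section{Question 2}\label{sec:q2}

In this section the boundary conditions are periodic.

\subsection{Smooth filters for which ALIF converges}

Theorem \ref{thm:bump} suggests looking for filters that are least regular at the origin. We express this through the Fourier transform.

\begin{definition}
A filter $k$ is \emph{admissible} if $\hat k=e^{-\phi}$ on a region $\Omega=\{u+iv:|v|<c_0\ju^{1/2}\}$, where $\phi$ is holomorphic on $\Omega$, real on $\R$, and satisfies
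\[
|\phi^{(j)}(u+iv)|\le C\ju^{1/2-j}\ \text{ on }\Omega\quad(j=1,2,3),\qquad\phi'(u)\ge cu^{-1/2}\ \text{ for large }u>0.
\]
\end{definition}

Admissible filters are infinitely differentiable. Lemma \ref{lem:example} constructs one which is a double convolution and has $\hat k(\xi)$ comparable to $e^{-2\sqrt{|\xi|}}$. We compare ALIF with the frozen operators $T_m$, defined by
\[
T_me^{i\xi x}=\bigl(1-\hat k(\ell(x)\xi)\bigr)^me^{i\xi x}.
\]
Thus $T_mg(x)$ is the value at $x$ of $m$ steps of IF, performed with the constant length $\ell(x)$.

\begin{theorem}\label{thm:conv}
Let $k$ be admissible. There are $\ve_0,C>0$, depending only on $k$, such that for every periodic length function of slope $\ve\le\ve_0$ and every $m\ge1$,
\[
\|(I-K)^m\|\le C,\qquad\|(I-K)^{m+1}-(I-K)^m\|\le\frac Cm,\qquad\|(I-K)^m-T_m\|\le C\ve.
\]
Moreover ALIF converges, and $(I-K)^mg\to0$ for every signal $g$.
\end{theorem}

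The limit is zero, as it is for IF when $\hat k>0$, so the extracted component is determined by the stopping criterion. The third estimate describes this component at any stopping time. The constants do not depend on $\min\ell$ or $\max\ell$. The proof uses a parametrix in the manner of Levi \cite{Friedman} to verify Ritt's resolvent condition, followed by a standard contour argument \cite{NZ}.

\begin{proof}
Let $\Sigma=\{re^{i\vartheta}:0<r<3/2,\ |\vartheta|<1/4\}$, and fix $\lambda\notin\Sigma\cup\{0\}$. Put $\Theta=\hat k/(\lambda-\hat k)$, so that $(\lambda-\hat k)^{-1}=\lambda^{-1}(1+\Theta)$. Let $\theta_a$ be the even function with Fourier transform $\Theta(a\xi)$. Let $S_\lambda$ be the operator with kernel $\theta_{\ell(x)}(x-y)$, and $S_\lambda^T$ its transpose. Then
\[
S_\lambda g(x)=-\int_0^\infty\Theta'(u)\,P_{u/\ell(x)}g(x)\dd u.
\]
Lemma \ref{lem:kernel}(a) and \textbf{M\,2} give $\|S_\lambda\|=\|S_\lambda^T\|\le C$.

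Composing the kernels, we find $(\lambda-K)\lambda^{-1}(I+S_\lambda^T)=I-R$, where
\[
R(x,y)=\frac1{2\pi\ell(y)}\int_\R e^{id\xi}\,\frac{\hat k(\sigma\xi)-\hat k(\xi)}{\lambda-\hat k(\xi)}\dd\xi,\qquad d=\frac{|x-y|}{\ell(y)},\quad\sigma=\frac{\ell(x)}{\ell(y)}.
\]
Since $|\sigma-1|\le\ve d$, Lemma \ref{lem:kernel}(b) and \textbf{M\,1} give $\|R\|\le C\ve$. For small $\ve_0$, the operator $\lambda-K$ is therefore onto. As $K$ is compact, $\lambda-K$ is invertible, with inverse $\lambda^{-1}(I+S_\lambda^T)(I-R)^{-1}$.

Next we compare $S_\lambda$ with $S_\lambda^T$. Lemma \ref{lem:kernel}(c) gives $|v\,\partial_a\theta_a(v)|\le a^{-1}\mathcal G(|v|/a)$. So the kernel of $S_\lambda-S_\lambda^T$ is bounded by $\ve\sup_aa^{-1}\mathcal G(|x-y|/a)$, where $a$ runs between $\ell(x)$ and $\ell(y)$. Let $\bar a=\max\{\ell(x),\ell(y)\}$. If $|x-y|\le\bar a$, then $a\ge\bar a/2$. Otherwise, we use that $\mathcal G(d)$ is comparable to $d^{-2}$ for $d\ge1$. In both cases the supremum is at most $C\bar a^{-1}\mathcal G(|x-y|/\bar a)$, and \textbf{M\,1} gives $\|S_\lambda-S_\lambda^T\|\le C\ve$. Altogether,
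\begin{equation}\label{eq:res}
\|(\lambda-K)^{-1}\|\le\frac C{|\lambda|},\qquad\|(\lambda-K)^{-1}-\lambda^{-1}(I+S_\lambda)\|\le\frac{C\ve}{|\lambda|}.
\end{equation}

Let $\gamma_m$ be the boundary of $\Sigma\cup\{|\lambda|<1/m\}$. By Cauchy's formula,
\[
(I-K)^m=\frac1{2\pi i}\int_{\gamma_m}(1-\lambda)^m(\lambda-K)^{-1}\dd\lambda,\qquad T_m=\frac1{2\pi i}\int_{\gamma_m}(1-\lambda)^m\lambda^{-1}(I+S_\lambda)\dd\lambda.
\]
On $\gamma_m$ we have $|1-\lambda|^m\le Ce^{-cm|\lambda|}$. The arc length integrals of $|1-\lambda|^m/|\lambda|$ and $|1-\lambda|^m$ are thus at most $C$ and $C/m$. The three estimates now follow from \eqref{eq:res}.

The operators $T_m$ are uniformly bounded and tend to $0$ on each exponential, so they tend to $0$ strongly. If $Kg=0$, the third estimate then gives $\|g\|\le C\ve\|g\|$, so $g=0$ for small $\ve_0$. Since $I-K$ is power bounded, the mean ergodic theorem gives $L^2(\T)=\ker K\oplus\overline{\operatorname{ran}K}$. Hence the range of $K$ is dense. On this range $(I-K)^m\to0$ by the second estimate, and the first estimate extends the convergence to all signals.
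\end{proof}

\subsection{The smoothness barrier}

The next result shows that the exponent $1/2$ cannot be increased. It applies to every compactly supported filter, centred or not.

\begin{theorem}\label{thm:barrier}
Let $k$ be a filter with $\int|\hat k(\xi)|e^{a\sqrt{|\xi|}}\dd\xi<\infty$ for some $a>0$, and let $0<\ve<1$. Suppose that $\|(I-K)^m\|$ is bounded uniformly over all $m$ and all periodic length functions of slope at most $\ve$. Then
\[
a^2\le4\pi\Bigl(1+\frac1\ve\Bigr).
\]
In particular, if $\hat k(\xi)=O(e^{-a\sqrt{|\xi|}})$ for every $a$, no positive slope admits such a uniform bound.
\end{theorem}
\begin{proof}
For real $\tau$, put $\mu(\tau)=\int k(t)(1+\ve t)^{-1/2+i\tau}\dd t$. Take $\ell(x)=\ve\max\{\dist(x,\Z),\delta\}$. Let $g=x^{-1/2+i\tau}$ on $[\delta,1/2]$ and $g=0$ on the rest of the period. Then
\[
(I-K)^mg=(1-\mu(\tau))^mg\qquad\text{on }\bigl[\delta(1-\ve)^{-m},\tfrac12(1+\ve)^{-m}\bigr].
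\]
As $\delta\to0$, the fraction of $\|g\|^2$ carried by this interval tends to $1$. The uniform bound therefore forces $|1-\mu(\tau)|\le1$. Hence $\re\mu\ge0$ on $\R$, and also $\mu(0)>0$. Assuming $a^2>4\pi(1+1/\ve)$, we reach a contradiction by finding a positive function $B$ with $\int\mu B=0$.

We first bound $\mu$. The hypothesis gives $\|k^{(n)}\|_\infty\le C(2n)!\,a^{-2n}$. After $n$ integrations by parts,
\[
|\mu(\tau)|\le C(2n)!\,Y^{-2n},\qquad Y=a\sqrt{\ve|\tau|/(1+\ve)}.
\]
Multiplying by $(\theta Y)^{2n}/(2n)!$ and summing over $n$ shows that $|\mu(\tau)|\cosh(\theta Y)$ is bounded for each $0<\theta<1$. Consequently
\begin{equation}\label{eq:mu}
\int|\mu(\tau)|e^{2\sqrt{\pi|\tau|}}\dd\tau<\infty.
\end{equation}
Mellin inversion gives $\ve^{-1}k(t/\ve)=\frac1{2\pi}\int\mu(\tau)(1+t)^{-1/2-i\tau}\dd\tau$. The odd derivatives of $k$ vanish at $0$, so
\begin{equation}\label{eq:odd}
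\int\mu(\tau)\binom{-1/2-i\tau}n\dd\tau=0\qquad\text{for all odd }n.
\end{equation}
Define
\[
f_\tau(\nu)=e^{i\nu/2}\sum_{n\ge0}\binom{-1/2-i\tau}n\frac{(i\nu)^n}{n!},\qquad B(\tau)=f_\tau(\pi)+f_\tau(-\pi)=2i\sum_{n\text{ odd}}\binom{-1/2-i\tau}n\frac{(i\pi)^n}{n!}.
\]
With $T=\lceil|\tau|\rceil$, Vandermonde's identity bounds the sum of the absolute values of the terms by
\[
\sum_n\binom{T+n}n\frac{\pi^n}{n!}=e^\pi\sum_j\binom Tj\frac{\pi^j}{j!}\le e^{\pi+2\sqrt{\pi T}}.
\]
By \eqref{eq:mu} we may integrate term by term, and \eqref{eq:odd} gives $\int\mu B=0$.

It remains to prove $B>0$. Comparing coefficients shows that $f_\tau$ is the unique entire solution of
\[
\nu f''+f'+\tfrac\nu4f=\tau f,\qquad f(0)=1.
\]
Thus $f_\tau(-\nu)=f_{-\tau}(\nu)$, and $f_0(\nu)=J_0(\nu/2)$. The first zero of the Bessel function $J_0$ exceeds $2$, so $f_0>0$ on $[0,\pi]$. There $\varphi=f_\tau/f_0$ satisfies $(\nu f_0^2\varphi')'=\tau f_0^2\varphi$, that is,
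\[
\varphi(\nu)=1+\tau\int_0^\nu\frac1{rf_0(r)^2}\int_0^rf_0(s)^2\varphi(s)\dd s\dd r.
\]
Iterating this Volterra equation expresses $f_\tau(\pi)$ as a power series in $\tau$ with nonnegative coefficients. Hence $B(\tau)=f_\tau(\pi)+f_{-\tau}(\pi)\ge2f_0(\pi)>0$.
\end{proof}

\section{Conclusions}

For IF, a nonnegative Fourier transform of the filter is enough for convergence. For ALIF it is not, even when the length is smooth and varies arbitrarily slowly. With the Gaussian filter and a periodic $C^2$ length, ALIF converges only when it reduces to IF. With a $C^1$ length that has a gap, it diverges for every Gevrey filter that is not centred. On the other hand, admissible filters make the unmodified iteration converge for all periodic lengths of small slope, and their Fourier decay has the largest exponent compatible with uniform bounds.

The divergence results concern generic $L^2$ signals and an unbounded number of iterations. They do not assert that $K$ or $K_n$ has an eigenvalue outside the disc $|1-\lambda|\le1$, and they are compatible with good results under early stopping. We have not determined whether the gap condition can be removed, or whether the constant in Theorem \ref{thm:barrier} is optimal.

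\appendix
\section{Appendix: Technical results}\label{sec:app}

\subsection{Gevrey filters}

\begin{lemma}\label{lem:moments}
For a Gevrey filter, $M_p^{1/p}/p\to\infty$, and $c\le M_{p+1}/M_p\le p^C$ for large $p$.
\end{lemma}
\begin{proof}
For every $\eta>0$ there is a point $t$ with $k(t)\ne0$ within distance $\eta$ of $\max\supp k$. Taylor's formula at that endpoint gives $|k(t)|\le M_p\eta^p/p!$, which proves the first claim. By H\"older's inequality $\log M_p$ is convex, so
\[
M_1/M_0\le M_{p+1}/M_p\le(M_{2p}/M_p)^{1/p}.
\]
Finally, the Gevrey bound gives $M_{2p}\le p^{Cp}$ for large $p$.
\end{proof}

\begin{lemma}\label{lem:centred}
Let $\omega$ be a Gevrey filter which is analytic near $0$. If the filter $k$ equals $\omega$ or $\omega*\omega$, then $k$ is not centred.
\end{lemma}
\begin{proof}
Write $\hat k=\hat\omega^r$ with $r\in\{1,2\}$. Let $|\widehat{\omega^{(p)}}|$ attain its maximum $A_p$ on $\R$ at $\xi_p$. Since $A_p^r=\max|\xi|^{rp}|\hat k(\xi)|$, we have $M_{rp-2}\le1+A_p^r$. Lemma \ref{lem:moments} then gives $A_p^r\ge e^{-o(p)}M_{rp}$ and $A_p^{1/p}/p\to\infty$.

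Put $F_p(\xi)=\widehat{\omega^{(p)}}(\xi_p+\xi)/\widehat{\omega^{(p)}}(\xi_p)$. These functions have exponential type at most $1$ and satisfy $|F_p|\le1=F_p(0)$ on $\R$. By Bernstein's inequality $|F_p'|\le1$. So a subsequence converges to some $F$, locally uniformly and as tempered distributions.

The inverse Fourier transform of $F_p^r$ has modulus $|k^{(rp)}|/A_p^r$. If $k$ is centred, this tends to $0$ uniformly outside every neighbourhood of $0$. Then $F^r$ is a bounded polynomial, so $F^r\equiv1$, and $F\equiv1$ by continuity. However, the inverse transform of $F_p$ has modulus $|\omega^{(p)}|/A_p$, which near $0$ is at most $C^{p+1}p!/A_p\to0$. So the inverse transform of $F$ vanishes near $0$, and $F$ cannot be identically $1$.
\end{proof}

\subsection{An admissible filter}

\begin{lemma}\label{lem:example}
There is an admissible filter $k=\omega*\omega$ with $ce^{-2\sqrt{|\xi|}}\le\hat k(\xi)\le Ce^{-2\sqrt{|\xi|}}$ on $\R$.
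\end{lemma}
\begin{proof}
Let $\phi_0(\xi)=(1+\xi^2)^{1/4}$ and $\hat k_0=e^{-\phi_0}$. The function $r\mapsto\exp(-(1+r)^{1/4})$ is completely monotone. By Bernstein's theorem $k_0$ is a mixture of Gaussians, so it is positive. Take a filter $\chi_1$ supported in $[-1/4,1/4]$ with $|\chi_1^{(n)}|\le C^{n+1}n!^{3/2}$, and let $\chi=\chi_1*\chi_1$. Then $\hat\chi\ge0$ on $\R$, and $|\hat\chi(\xi)|\le Ce^{|\im\xi|-c|\xi|^{2/3}}$ on $\mathbb C$. Let $\omega=c_1\chi k_0$, with $c_1$ chosen so that $\int\omega=1$. Then
\[
\hat\omega(\xi)=\frac{c_1}{2\pi}\int_\R\hat\chi(\xi-\eta)e^{-\phi_0(\eta)}\dd\eta,
\]
which is positive on $\R$.

Let $u$ be large, $|v|\le\sqrt u$ and $|\xi-(u+iv)|\le1$. Deform the contour so that it passes along the segment $[\xi-u/2,\xi+u/2]$, joined to $\R$ by two vertical pieces. The rest of the contour contributes $O(e^{-cu^{2/3}})$. Therefore
\[
\mathcal A(\xi):=\hat\omega(\xi)e^{\phi_0(\xi)}=\frac{c_1}{2\pi}\int_{-u/2}^{u/2}\hat\chi(r)e^{\phi_0(\xi)-\phi_0(\xi-r)}\dd r+O(e^{-cu^{2/3}}).
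\]
The remainder is holomorphic in $\xi$, so its first three derivatives at $u+iv$ obey the same bound. The exponent in the integral is $O(\sqrt{|r|})$, and its $j$th derivative in $\xi$ is $O(|r|u^{-1/2-j})$ for $0\le j\le3$. Hence, at $u+iv$,
\[
\mathcal A=c_1\chi(0)+O(u^{-1/2}),\qquad\mathcal A^{(j)}=O(u^{-1/2-j})\quad(j=1,2,3).
\]
So $\phi=2(\phi_0-\log\mathcal A)$ has the required properties for large $u$, and evenness handles large $-u$. For bounded $u$ it suffices to take $c_0$ small, because $\hat\omega$ is entire and positive on $\R$.
\end{proof}

\subsection{Kernel estimates}

\begin{lemma}\label{lem:kernel}
Let $k$ be admissible, and let $\lambda$ and $\Theta$ be as in the proof of Theorem \ref{thm:conv}. There is a nonincreasing function $\mathcal G$ on $(0,\infty)$, with $\int\mathcal G\le C$ and $cd^{-2}\le\mathcal G(d)\le Cd^{-2}$ for $d\ge1$, such that:
\begin{itemize}
\item[(a)] $\int_\R|\Theta'|\le C$;
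\item[(b)] $\displaystyle\Bigl|\int_\R e^{id\xi}\frac{\hat k(\sigma\xi)-\hat k(\xi)}{\lambda-\hat k(\xi)}\dd\xi\Bigr|\le\ve\,\mathcal G(d)$ whenever $d,\sigma>0$, $|\sigma-1|\le\ve d$ and $\ve\le\ve_0$;
\item[(c)] $\displaystyle d\,\Bigl|\int_\R e^{id\xi}\xi\Theta'(\xi)\dd\xi\Bigr|\le\mathcal G(d)$ for $d>0$.
\end{itemize}
The function $\mathcal G$ may depend on $\lambda$, but $c,C,\ve_0$ depend only on $k$.
\end{lemma}
\begin{proof}
Write $u=\re\xi$. After decreasing $c_0$, we have $|\phi(\xi)-\phi(u)|\le1/10$ on $\Omega$. Since $0<\hat k(u)\le1$ and $\lambda\notin\Sigma$, it follows that $|\lambda-\hat k(\xi)|\ge c(|\lambda|+\hat k(u))$ on $\Omega$. Consequently
\[
|\Theta(\xi)|\le C,\qquad|\Theta'(\xi)|\le C\rho(u),\qquad\text{where }\rho(u)=\ju^{-1/2}\frac{|\lambda|\hat k(u)}{(|\lambda|+\hat k(u))^2}.
\]
The function $\rho$ is even and at most $1$. For large $u$ it is at most $C$ times the derivative of $|\lambda|/(|\lambda|+\hat k(u))$. So $\int\rho\le C$, which proves (a). For a large $C$ and a small $c$, we take
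\[
\mathcal G(d)=C\min\{d^{-1/2},d^{-2}\}+C\int_\R\rho(u)\ju^{1/2}e^{-cd\ju^{1/2}}\dd u.
\]
This function has the stated monotonicity, integral and decay. Let $\Gamma$ be the curve $\xi=u+i(c_0/2)\ju^{1/2}$. Moving the integral in (c) to $\Gamma$ proves (c). For (b) we distinguish two cases, according to a large constant $d_0\ge4$.

\emph{Case $d\ge d_0$.} For $\ve_0\le1/4$ we have $\max\{1,\sigma\}\le d/2$. The bound $|\hat k(\xi)|\le C|\xi|^{-2}e^{|\im\xi|}$ then allows us to move the integral to $\Gamma$. There
\[
|\hat k(\sigma\xi)-\hat k(\xi)|\le\ve d|\xi|e^{(d/2)\im\xi},\qquad|\lambda-\hat k(\xi)|^{-1}\le Ce^{C\ju^{1/2}}.
\]
The integrand is at most $C\ve d\ju\exp((C-c_0d/4)\ju^{1/2})$. If $d_0$ is large enough, the integral is at most $C\ve d^{-2}$.

\emph{Case $d<d_0$.} Take $\ve_0d_0\le1/2$. Then $r\xi\in\Omega$ for $r$ between $1$ and $\sigma$ and $\xi$ between $\R$ and $\Gamma$, so we can again move to $\Gamma$. The integrand is $e^{id\xi}E\Theta$, where
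\[
E=e^\Delta-1,\qquad\Delta(\xi)=\phi(\xi)-\phi(\sigma\xi)=-\int_1^\sigma\xi\phi'(r\xi)\dd r.
\]
We have $|\Delta^{(j)}|\le C\ve d\ju^{1/2-j}$ for $j=0,1,2$. For small $\ve_0$, the decay of $e^{id\xi}$ on $\Gamma$ absorbs the growth of $e^\Delta$, and
\begin{equation}\label{eq:E}
|e^{id\xi}E^{(j)}(\xi)|\le C\ve d\ju^{1/2-j}e^{-cd\ju^{1/2}}\qquad(j=0,1,2).
\end{equation}
One integration by parts turns the integral into $\frac id\int_\Gamma e^{id\xi}(E\Theta'+E'\Theta)\dd\xi$. By \eqref{eq:E}, the term with $E\Theta'$ is bounded by $\ve$ times the second summand of $\mathcal G(d)$. In the term with $E'\Theta$, the range $|u|\le1/d$ contributes at most $C\ve d^{-1/2}$. On $|u|>1/d$ we integrate by parts once more. The boundary terms are $O(\ve d^{-1/2})$, and the remaining integral is at most
\[
\frac{C\ve}d\int_{|u|>1/d}\bigl(|u|^{-3/2}+|u|^{-1/2}\rho(u)\bigr)\dd u\le C\ve d^{-1/2}.
\]
This proves (b).
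\end{proof}

\end{document}
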